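# Split and Rejoin: The Three Exponents of Randomized Rounding for Confluent Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Rajaraman and Sundaram make an acyclic flow confluent by letting each node independently choose one outgoing edge, with probability proportional to the flow on it. For unit supplies on $n$ nodes, they show that node congestion $C$ becomes $O(C^2\log^3 n)$, and they give an instance on which it becomes $\Omega(C^{3/2})$. We ask what feature of the network decides the exponent, and we answer for every minor-closed class of networks.

With unit supplies, and up to factors polylogarithmic in $n$, the worst-case congestion is $C$ if the class has bounded treewidth, $C^{3/2}$ if it has unbounded treewidth but excludes some minor, and $C^2$ if it contains all graphs. The corresponding approximation ratios of the rounding are polylogarithmic, $\widetilde\Theta(n^{1/3})$ and $\widetilde\Theta(n^{1/2})$.

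The main tool is an inequality for arbitrary Markov chains on planar directed acyclic graphs with $k$ sinks. Let $\varepsilon(u)$ be the probability that two independent walks from $u$ never meet again. The expected sum of $\varepsilon^2$ along a walk is at most $14(1+\ln k)$, however long the walk is.

## 1 Introduction

Three settings lead to the same random forest. *Scenario 1:* A router has several next hops toward a destination and picks one with a private hash function. *Scenario 2:* Each bus of a power grid keeps one of its feeding lines, chosen at random according to the current on it. *Scenario 3:* Rain falls evenly on a hillside, and each patch of ground drains into a random lower neighbor.

In each case the expected load of a node is its load under a splittable flow. The actual load can be far larger, because streams that have met never separate. Chen, Rajaraman and Sundaram [5] analyzed this process as a rounding algorithm for confluent flows, and left a polynomial gap between their upper and lower bounds.

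Their lower bound instance is a two-dimensional lattice. Its exponent $3/2$ comes from the square-root fluctuations of a walk on a line. A general planar network has no layers and no left-to-right order. Its probabilities are arbitrary, and its sinks may lie anywhere. Can such a network be worse than the lattice?

**Our results.** Throughout, every node has unit supply, and $C$ is the node congestion of the acyclic flow being rounded. The upper bounds hold for every such flow, with high probability.

- On planar networks the congestion is $O(C^{3/2}\log^{5/2}n)$, so the lattice is the worst planar network up to logarithmic factors. The bound extends to every fixed surface (Section 4).
- On networks excluding any fixed minor the congestion is $\widetilde O(C^{3/2})$. On networks of treewidth $w$ it is $O(wC\log^4 n)$ (Section 5).
- On general networks the congestion is $O(C^2\log n)$ (Section 3).
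- The exponents $3/2$ and $2$ are attained by optimal flows. The approximation ratio of the rounding is therefore $\widetilde\Theta(n^{1/3})$ on planar networks and $\widetilde\Theta(n^{1/2})$ in general (Section 6).

Hence only three exponents occur among minor-closed classes (Corollary 5.1). The planar bound rests on Theorem 3, the inequality stated in the abstract.

**Related work.** The bounds of [5] are congestion $O(C^2\log^3 n)$ and an approximation ratio between $\Omega(n^{1/4})$ and $\widetilde O(\sqrt n)$. Golin, Khodabande and Qin [8] obtain $O(C^2\log^3\kappa)$ when there are $\kappa$ equal sources. The same rounding was recently applied to power distribution networks [15]. We know of no earlier bound that exploits planarity or excluded minors.

A centralized algorithm of Chen et al. [4] achieves congestion $(1+\ln k)C$ with $k$ sinks. Our results concern the price of choosing edges independently, and do not improve the approximability of the optimization problem.

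On the lattice, the process is Scheidegger's river model [14], whose exponent $3/2$ is classical [6]. The closest relative of Theorem 3 is due to Benjamini, Curien and Georgakopoulos [2]: two independent simple random walks on a planar Liouville graph intersect almost surely. Our inequality is quantitative and concerns directed chains.

Its proof combines three existing ideas: tail swapping [9, 11], crossing signs in the manner of Kasteleyn [10], and the control of total variation by entropy, as in [3]. Lemma 2.1 is a tree-graph inequality in the style of [1]. Appendix A uses the tree–cotree construction as presented in [7].

## 2 Preliminaries

An *instance* is a simple directed acyclic graph (dag) $D=(V,E)$ on $n\ge2$ nodes, with edge probabilities $p(u,v)>0$. The *sinks* are the nodes without outgoing edges. At every other node the outgoing probabilities sum to 1. The load of $v$ is

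$$f(v)=1+\sum_u f(u)p(u,v),$$

and $C=\max_v f(v)\le n$. An acyclic unit-supply flow that stops at the sinks defines an instance on its support, with $C$ equal to its node congestion.

In the rounding, each non-sink $u$ independently selects one edge $(u,v)$, with probability $p(u,v)$. Let $N(t)$ be the size of the resulting tree at sink $t$. The congestion is $N^*=\max_t N(t)$.

Genus, treewidth and minors refer to the underlying undirected graph $G$. "Whp" means with probability at least $1-n^{-c}$, for any fixed $c$; hidden constants may depend on $c$. The notation $\widetilde O$ hides powers of $\log n$.

**Routes.** A *route* is a directed path that ends at a sink. Its *measure* $\mu(Q)$ is the product of its edge probabilities. On the routes starting at $s$, the measure $\mu$ is the law of the *forward walk* from $s$. This is also the law of the path from $s$ in the rounded forest. The routes through $v$ have total measure $f(v)$. A property holds for *almost every route* if the exceptions have measure at most $n^{-c}$, with the same convention on $c$.

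The *backward walk* at $v$ stops with probability $1/f(v)$, and moves to $u$ with probability $f(u)p(u,v)/f(v)$. It visits at most $C$ nodes in expectation. Multiplying out the probabilities shows that, given that a route contains $v$, its parts before and after $v$ are independent backward and forward walks.

**Capacity.** Let $\operatorname{cap}(S)$ be the measure of the routes that meet a node set $S$. Let $\operatorname{cap}(S,S')$ be the measure of those that meet both $S$ and $S'$. Capacity is monotone and subadditive. Classifying routes by their first node in $S$ gives

$$\operatorname{cap}(S)=\sum_{v\in S}f(v)\Pr[\text{the backward walk from }v\text{ avoids }S\setminus\{v\}].\tag{1}$$

**Lemma 2.1** *If almost every route has capacity at most $K\ge1$, then $N^*=O(K\log n)$ whp.*

**Proof:** Call a route *good* if its capacity is at most $K$, and let $\delta$ be the measure of the other routes. Let $M_r$ be the expected number of tuples $(s_1,\dots,s_r)\in V^r$ whose forest paths are all good and end at one sink. Then $M_1\le n$.

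Condition on the paths from $s_1,\dots,s_i$, and let $R$ be their union. The path from another node $s$ ends at their common sink exactly when it meets $R$. Until then it is an unconditioned forward walk. Summed over $s$, these probabilities equal $\operatorname{cap}(R)\le iK$. Hence $M_{i+1}\le iKM_i$, and $M_r\le n(rK)^r$.

With probability at least $1-\delta$, all forest paths are good, and then there are at least $(N^*)^r$ such tuples. Thus $\Pr[N^*\ge3rK]\le\delta+n3^{-r}$. Take $r=\Theta(\log n)$. ∎

**Lemma 2.2** *Let $\Gamma\ge0$ be a monotone subadditive function of node sets. Suppose the trajectory $R$ of a Markov chain on a dag satisfies $\mathbb E\,\Gamma(R)\le K$ from every start. Then $\Pr[\Gamma(R)>3mK]\le2^{-m}$ for all integers $m\ge1$.*

**Proof:** By monotonicity, $\Gamma\le K$ on single states. Cut $R$ into consecutive blocks, closing a block as soon as its value exceeds $2K$. Every block has value at most $3K$. By Markov's inequality, each new block is closed with conditional probability at most $1/2$. If $\Gamma(R)>3mK$, then at least $m$ blocks were closed. ∎

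**Spread.** Let $\nu_v(x)$ and $\sigma_v(x)$ be the probabilities that the forward and backward walks from $v$ end at $x$. Define

$$\operatorname{spr}(P;Z)=\sum_{x\in Z}\Big(\max_{v\in P}\nu_v(x)+\max_{v\in P}\sigma_v(x)\Big),\qquad \operatorname{spr}(P)=\operatorname{spr}(P;V).$$

Along a forward walk $v_0,v_1,\dots$, the sequence $\nu_{v_j}(x)$ is a martingale in $[0,1]$. If it starts at $q$, Doob's inequality bounds its expected maximum by $q+\int_q^1(q/s)\,ds=q+q\ln(1/q)$. Therefore, for any chain with at most $k$ possible endpoints,

$$\mathbb E\sum_x\max_j\nu_{v_j}(x)\le1+\ln k.\tag{2}$$

**Lemma 2.3** *Almost every route $P$ has $\operatorname{spr}(P)=O(\log^2n)$.*

**Proof:** For the $\nu$ terms, apply (2) and Lemma 2.2, with $m=\Theta(\log n)$, to the forward walk from each node. For the $\sigma$ terms, do the same with backward walks. This suffices because $\mu$ is the sum, over sinks $t$, of $f(t)$ times the law of the backward walk from $t$, and these weights total $n$. ∎

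## 3 Rounding on general networks

**Theorem 1** *For every instance and every sink $t$, $\Pr[N(t)\ge x]\le\exp(1-x/(2C^2))$. Hence $N^*=O(C^2\log n)$ whp.*

**Proof:** Reveal the choices in reverse topological order. Let $S$ consist of $t$ and the revealed nodes that lead to $t$. Let $Z$ be the flow entering $S$ from unrevealed nodes. Put $\theta=1/(2C^2)$ and $\Phi=\exp(\theta|S|+2\theta Z)$. Initially $Z=f(t)-1$, so $\Phi\le\exp(1)$.

Suppose $u$ is revealed next, and let $q=\sum_{v\in S}p(u,v)$ and $z=2\theta f(u)$. First, $Z$ falls by $qf(u)$. Then, with probability $q$, the node $u$ joins $S$ and $Z$ rises by $f(u)-1$. The expected factor by which $\Phi$ changes is

$$\exp(-qz)\,\big[1+q(\exp(z-\theta)-1)\big].$$

Since $z^2/2\le\theta$, we have $\exp(z-\theta)\le\exp(z-z^2/2)\le1+z$. So the factor is at most 1. At the end $\Phi=\exp(\theta N(t))$, and Markov's inequality completes the proof. ∎

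## 4 Rounding on planar and bounded-genus networks

**Theorem 2** *If $G$ has Euler genus at most $g$, then $N^*=O(C^{3/2}(g+\log n)^{1/2}\log^2n)$ whp.*

By (1), a path has small capacity if walks that branch off it usually rejoin it. The next theorem shows that they do. It makes no assumption about supplies or loads.

**Theorem 3** *Let a Markov chain follow the edges of a finite dag of Euler genus at most $g$, until it reaches one of the $k$ sinks. For a non-sink $u$, let $\varepsilon(u)$ be the probability that two independent copies started at $u$ share no node other than $u$. From every start, the trajectory $v_0,\dots,v_\tau$ satisfies*

$$\mathbb E\sum_{j<\tau}\varepsilon(v_j)^2\le14\,(g+1+\ln k).$$

The logarithm is necessary: on a complete binary out-tree with fair choices, the sum is $\frac14\log_2k$. Without a restriction on the graph, the sum can be linear in $k$, as in the complete layered network of Section 6.

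The argument has three steps. Section 4.1 bounds the probability of never rejoining by the mean of an antisymmetric sign. Section 4.2 charges this mean to the information that one step reveals about a short label. Section 4.3 converts the result into a bound on capacity.

### 4.1 A sign for pairs of routes

Fix the start $v_0$. In the next lemma, all routes start at $v_0$.

**Lemma 4.1** *There are a label $\Lambda(P)$ taking at most $k2^g$ values, a bit $b_y(P)$ for each sink $y$, and a function $\chi(P,P')\in\{-1,0,1\}$, with the following properties.*

1. *$\chi(P,P')=-\chi(P',P)$.*
2. *For a fixed $P'$ ending at $y$, the value $\chi(P,P')$ depends on $P$ only through $(\Lambda(P),b_y(P))$.*
3. *Let $\gamma$ be a path from $v_0$ to $u$, and let $e\ne e'$ be edges leaving $u$. If $P$ and $P'$ continue $\gamma e$ and $\gamma e'$ independently according to the chain, then*
$$|\mathbb E\chi(P,P')|\ge\Pr[P\text{ and }P'\text{ share no node after }u].$$

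**Proof:** Embed the dag in a closed surface of Euler genus at most $g$. Attach a new point $o$ to $v_0$ by a pendant edge. From each sink $x$, draw a simple arc $\ell_x$ to $o$. Choose the arcs so that, apart from their endpoints, they avoid one another, the pendant edge and all nodes. They may cross other edges, transversally and finitely often. The order of the arcs around $o$, starting from the pendant edge, defines a linear order $<$ on the sinks.

For a route $P$ ending at $x$, the pendant edge, $P$ and $\ell_x$ form a closed curve. Let $[P]$ be its homology class mod 2. There are at most $2^g$ classes. The intersection number mod 2 is a symmetric bilinear form on them, which we write as a dot product. (On the sphere, all classes and products are zero.)

Put $\Lambda(P)=(x,[P])$. Let $b_y(\cdot)$ be the parity of the number of crossings with $\ell_y$. For $P$ ending at $x$ and $P'$ ending at $y$, set $\chi=0$ if $x=y$. Otherwise set

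$$\chi(P,P')=(-1)^{\mathbf 1[x>y]+[P]\cdot[P']+b_y(P)+b_x(P')}.$$

Properties 1 and 2 are immediate.

For property 3, consider a common node of $P$ and $P'$ after $u$. Call it a *touch* if the routes use four distinct edges there, and these alternate in, out, in, out around the node. Call any other common node after $u$ a *merge*. In particular, a common sink is a merge.

*Pairs without a merge.* Here $x\ne y$. At a touch, the two edges of $P$ are cyclically consecutive among the four, so the routes can be pulled apart without crossing. Replace their common initial arc, from $o$ to $u$, by two parallel copies. Order the copies so that the curves do not cross at $u$. This order depends only on $(\gamma,e,e')$.

Near $o$, the two closed curves then cross $\mathbf 1[x>y]+\beta$ times mod 2, where $\beta$ depends only on $(\gamma,e,e')$. Their only other crossings are those of $P$ with $\ell_y$ and of $P'$ with $\ell_x$. Thus

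$$[P]\cdot[P']=\mathbf 1[x>y]+\beta+b_y(P)+b_x(P')\pmod 2.$$

So every such pair has the same sign, $\chi=(-1)^\beta$.

*Pairs with a merge.* By acyclicity, the common nodes occur in the same order on both routes. Let $z$ be the first merge, and exchange the parts after $z$ to obtain $(\tilde P,\tilde P')$. The node $z$ remains the first merge, so this map is a probability-preserving involution. We show that it negates $\chi$. This is clear if $x=y$, so assume $x\ne y$.

Let $\lambda$ be the closed curve formed by the two parts from $u$ to $z$. Let $\omega$ be the closed curve formed by the two parts after $z$, together with $\ell_x$ and $\ell_y$. Then

$$[\tilde P]=[P']+[\lambda],\qquad[\tilde P']=[P]+[\lambda],\qquad[P]+[P']=[\lambda]+[\omega].$$

It follows that $[\tilde P]\cdot[\tilde P']=[P]\cdot[P']+[\lambda]\cdot[\omega]$. We also have

$$b_x(\tilde P)+b_y(\tilde P')=b_x(P')+b_y(P)+b_x(\lambda)+b_y(\lambda)\pmod2.$$

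By acyclicity, $\lambda$ meets $\omega$ only at $z$ and where it crosses $\ell_x$ or $\ell_y$. At $z$, the curve $\lambda$ uses the two incoming edges, which are distinct because $z$ is the first merge. The curve $\omega$ uses the outgoing edges. Since $z$ is not a touch, either the outgoing edges coincide or the four edges do not alternate. In both cases the curves can be separated at $z$. Hence $[\lambda]\cdot[\omega]=b_x(\lambda)+b_y(\lambda)$.

The two corrections cancel. The term $\mathbf 1[x>y]$ changes, so $\chi$ is negated.

We conclude that $|\mathbb E\chi|$ equals the probability of having no merge, which implies property 3. ∎

### 4.2 Summing the escape probabilities

**Proof of Theorem 3:** For paths $\gamma,\gamma'$ from $v_0$, let $\bar\chi(\gamma,\gamma')$ be the mean of $\chi$ over independent continuations. This function is antisymmetric, so

$$\bar\chi(\gamma e,\gamma e')=\big[\bar\chi(\gamma e,\gamma e')-\bar\chi(\gamma,\gamma e')\big]-\big[\bar\chi(\gamma e',\gamma)-\bar\chi(\gamma,\gamma)\big].\tag{3}$$

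Let $\Delta_y(e)$ be the $\ell_1$ distance between the laws of $(\Lambda,b_y)$ given the prefix $\gamma e$ and given the prefix $\gamma$. By property 2, for every $\gamma'$ ending at a node $v$,

$$|\bar\chi(\gamma e,\gamma')-\bar\chi(\gamma,\gamma')|\le\sum_y\nu_v(y)\Delta_y(e).$$

Suppose $\gamma$ ends at $u$, and let $e,e'$ be independent steps from $u$. Two walks that take the same first step meet again. So property 3 and (3) give

$$\varepsilon(u)\le\mathbb E_{e,e'}|\bar\chi(\gamma e,\gamma e')|\le2\sum_y\nu_u(y)\,\mathbb E_e\Delta_y(e).$$

Now let $\gamma$ be the random prefix $(v_0,\dots,v_j)$. Under the law conditioned on this prefix, define the mutual informations $I_j=I(e;\Lambda)$ and $I_j^y=I(e;b_y\mid\Lambda)$. Pinsker's inequality and the chain rule give $\mathbb E_e\Delta_y(e)^2\le2(I_j+I_j^y)$. By Jensen's inequality,

$$\varepsilon(v_j)^2\le8\Big(I_j+\sum_y\nu_{v_j}(y)I_j^y\Big).\tag{4}$$

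The term $I_j$ is the expected one-step decrease in the entropy of $\Lambda$. Hence $\mathbb E\sum_jI_j\le\ln(k2^g)$.

Similarly, $I_j^y$ is the expected decrease in the conditional entropy of $b_y$ given $\Lambda$. From any stopping time onward, these terms therefore have expected sum at most $\ln2$. Apply this from the first time that $\nu_{v_j}(y)$ exceeds $s$, and integrate over $s\in[0,1]$:

$$\mathbb E\sum_j\nu_{v_j}(y)I_j^y\le\ln2\cdot\mathbb E\max_j\nu_{v_j}(y).$$

By (2), the expected sum of (4) is at most $8[\ln(k2^g)+(1+\ln k)\ln2]\le14(g+1+\ln k)$. ∎

### 4.3 Putting it all together

We prove the capacity bound in a form that Section 5 can reuse. Let $B_0\subseteq B\subseteq V$. The *trace* of a path is the sequence of its nodes in $B$. A *run* is a block of consecutive terms of the trace that all lie in $B_0$.

**Lemma 4.2** *Let $H$ be a graph on $B$ in which consecutive terms of every trace are adjacent. Suppose $H[B_0]$ has Euler genus at most $g$. Then, for almost every route, all runs have capacity $O(C^{3/2}(g+\log n)^{1/2}\log n)$.*

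**Proof:** Start a backward walk in $B_0$ and record its visits to $B$. Terminate it when it stops or visits $B\setminus B_0$. Represent termination after a node $v\in B_0$ by a step to a new pendant sink attached to $v$. This gives a Markov chain on a dag of Euler genus at most $g$, with at most $n$ sinks.

Let $R=(v_0,\dots,v_{\tau-1})$ be its trajectory without the final sink. Then $\mathbb E\tau\le C$. Suppose $j<\tau-1$, and a fresh backward walk from $v_j$ avoids $R\setminus\{v_j\}$. Then its recorded version never meets the trajectory again, even at the pendant sink. Equation (1), Cauchy–Schwarz and Theorem 3 therefore give

$$\mathbb E\operatorname{cap}(R)\le C\Big(1+\mathbb E\sum_{j<\tau}\varepsilon(v_j)\Big)\le C\Big(1+\sqrt{14C(g+1+\ln n)}\Big)=:K_0.$$

By Lemma 2.2, the routes having a run that ends at $v$ and has capacity above $3mK_0$ have measure at most $f(v)2^{-m}$. Sum over $v$ and take $m=\Theta(\log n)$. ∎

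Theorem 2 follows from Lemma 4.2, with $B_0=B=V$ and $H=G$, and Lemma 2.1.

## 5 Rounding on networks with an excluded minor

**Theorem 4** *(a) If $G$ has treewidth at most $w$, where $w\ge1$, then $N^*=O(wC\log^4n)$ whp.*

*(b) For every fixed $h$, if $G$ has no $K_h$ minor, then $N^*=O(C^{3/2}\log^{17/2}n)$ whp.*

Section 5.1 reduces the capacity of a path to its interaction with one bag of a tree decomposition. Section 5.2 bounds this interaction for the bags of the graph minor structure theorem. We may assume that every tree decomposition has at most $n$ bags, by merging each bag into a neighbor that contains it.

### 5.1 Reduction to a single bag

Let $T$ be a tree, let $B_i\subseteq V$ for each $i\in T$, and let $\phi:V\to T$ be any map. Say that a route $Q$ is *captured* if $T(Q)=\{i:B_i\cap Q\ne\emptyset\}$ is a subtree containing the images under $\phi$ of both ends of $Q$.

**Lemma 5.1** *For every path $P$, the captured routes that meet $P$ have measure at most*
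$$(1+\log_2|T|)\,\operatorname{spr}(P)\,\max_i\operatorname{cap}(P,B_i).$$

**Proof:** Remove a centroid of $T$ and recurse on the components. This gives at most $1+\log_2|T|$ levels. Let $T_i$ be the subtree whose centroid was $i$, and put $Z_i=\phi^{-1}(T_i)$. The sets $Z_i$ on one level are disjoint.

Given a captured route $Q$, let $i$ be the first node of $T(Q)$ to be removed. Then $T(Q)\subseteq T_i$. So $Q$ meets $B_i$ and has both ends in $Z_i$.

If $Q$ also meets $P$, then it visits $P$ at or after a visit to $B_i$, or before one. For routes of the first kind, stop at the first visit to $P$ that occurs at or after a visit to $B_i$. The routes that stop have measure at most $\operatorname{cap}(P,B_i)$. By the Markov property, the remainder ends in $Z_i$ with probability at most $\sum_{x\in Z_i}\max_{v\in P}\nu_v(x)$. Routes of the second kind are treated in the same way, using backward walks and $\sigma$.

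The routes assigned to $i$ thus have measure at most $\operatorname{cap}(P,B_i)\operatorname{spr}(P;Z_i)$. Sum over $i$, level by level. ∎

If $(B_i)$ is a tree decomposition of $G$ and $v\in B_{\phi(v)}$ for all $v$, then every route is captured. Lemma 2.3 now shows that almost every route $P$ satisfies

$$\operatorname{cap}(P)=O(\log^3n)\cdot\max_i\operatorname{cap}(P,B_i).\tag{5}$$

At treewidth $w$ we have $\operatorname{cap}(P,B_i)\le(w+1)C$. With Lemma 2.1, this proves Theorem 4(a).

### 5.2 Bounding one bag

The *torso* of a bag $B$ is obtained from $G[B]$ by making its intersection with each neighboring bag a clique. We use the following form of the Robertson–Seymour structure theorem [13]; see also [7, Section 5].

*For every $h$ there is an $a$ such that every $K_h$-minor-free graph has a tree decomposition in which each torso $H$ has this form. There is a set $A$ of at most $a$ nodes with $H-A=H_0\cup H_1\cup\dots\cup H_s$, where $s\le a$, and:*

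- *$H_0$ is embedded in a surface of Euler genus at most $a$.*
- *The "vortices" $H_1,\dots,H_s$ are pairwise disjoint.*
- *Each vortex meets $H_0$ in nodes $z_1,\dots,z_m$ that lie, in this order, on the boundary of a disc. The discs have disjoint interiors and otherwise avoid $H_0$.*
- *That vortex has a path decomposition $(W_1,\dots,W_m)$ with $z_j\in W_j$ and $|W_j|\le a$.*

Merging contained bags adds no edges to the surviving torsos, so it preserves this form. For the rest of the section, hidden constants depend on $h$.

Fix a bag $B$ with torso $H$. Let $W$ be the set of all vortex nodes, and put $B_0=B\setminus(A\cup W)$. For each component $Y$ of $G-B$, its set of neighbors $\partial Y$ is a clique of $H$. So consecutive terms of a trace are adjacent in $H$, and Lemma 4.2 applies with $g=a$.

We can therefore choose $K=O(C^{3/2}\log^{3/2}n)$, with $K\ge C$, so that the routes with a run of capacity above $K$ have measure $\delta\le n^{-c-4}$. Call such runs *heavy*.

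In a rooted forest, a *root path* is the path from a node to its root. The following standard consequence of the embedding is proved in Appendix A.

**Lemma 5.2** *Let $W\subseteq U\subseteq B\setminus A$. Let $F$ be a spanning forest of $H[U]$ whose roots are the nodes of $W$ and at most $a+1$ other nodes. Then $H[U]$ has a tree decomposition in which each bag is a union of $O(1)$ root paths of $F$.*

We need such a forest with root paths of small capacity. A conditioned version of the rounding process supplies one.

**Lemma 5.3** *If a route $P$ has no heavy run, then $\operatorname{cap}(P,B)=O(K\operatorname{spr}(P)\log n)$.*

**Proof:** We build $F$ in three stages.

*Stage 1.* Deleting $A$ splits $P$ into at most $a+1$ segments. If a segment meets $B$, mark its first node in $B$. Otherwise it lies in a component $Y$ of $G-B$, and we mark one node of $\partial Y\setminus A$, if there is one. The roots of $F$ are the marked nodes and the nodes of $W$. Attach every other node of $(P\cap B)\setminus A$ to its predecessor in the trace of $P$.

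For each component $Y$ visited by $P$, the clique $\partial Y\setminus A$ is either empty or contains a node of the forest built so far. Attach the missing nodes of the clique to such a node. Let $X$ be the resulting node set. Each root path consists of a run of $P$ and at most two further nodes.

*Stage 2.* For $v\in B_0\setminus X$, let $\eta^+(v)$ be the probability that the forward walk from $v$ reaches $X$ without first visiting $A$. Condition the walk on this event, record its visits to $B$, and stop it at $X$. The result is a Markov chain along edges of $H$. Let each $v$ with $\eta^+(v)>0$ independently choose a successor according to this chain.

The resulting path from $v$ to $X$ has the law of the conditioned chain. Without its last node it is a run, since $W\subseteq X$. This run is heavy with probability at most $\delta/\eta^+(v)$. Since $n\cdot\delta n^2<1$, some choice of successors gives no heavy run for any $v$ with $\eta^+(v)\ge n^{-2}$. Add the paths from all these nodes to $F$.

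*Stage 3.* Define $\eta^-(v)$ in the same way for the backward walk. That walk contains a heavy run with probability at most $\delta/f(v)\le\delta$, so the same argument gives a choice of backward paths to $X$. For each $v$ with $\eta^-(v)\ge n^{-2}$, add its path up to the first node of the Stage 2 forest.

Let $U$ be the node set of the final forest. Each root path is covered by three runs that are not heavy and two nodes, so its capacity is at most $5K$. By Lemma 5.2, $H[U]$ has a tree decomposition $(B'_i)$ with $\operatorname{cap}(B'_i)=O(K)$ for all $i$.

Now consider the routes $Q$ that meet both $P$ and $B$. Those that meet $A$ have measure at most $aC$. Every other one meets $X$. Indeed, it either meets $P$ inside $B$, or it meets $P$ in a component $Y$ and passes through $\partial Y\setminus A$.

Suppose such a route contains a node $v\in B\setminus U$. Then both $\eta^+(v)$ and $\eta^-(v)$ are below $n^{-2}$, yet $Q$ joins $v$ to $X$ while avoiding $A$. These routes have measure at most $\sum_v2f(v)n^{-2}\le2$.

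Each remaining route has a nonempty trace, which is a path in $H[U]$. Define $\phi$ as follows. Map each node of $U$ to a bag containing it. Map each component $Y$ to a bag containing the clique $\partial Y\cap U$. Map all other nodes arbitrarily.

Every remaining route is captured. Its trace is connected in $H[U]$, and if it has an end in $Y$, then it contains a node of $\partial Y\cap U$. Lemma 5.1 bounds the measure of these routes by $O(K\operatorname{spr}(P)\log n)$. ∎

### 5.3 Putting it all together

There are at most $n$ bags, so almost every route $P$ has no heavy run in any of them. Lemmas 2.3 and 5.3 give $\operatorname{cap}(P,B)=O(K\log^3n)$ for every bag $B$. By (5), $\operatorname{cap}(P)=O(K\log^6n)$. Lemma 2.1 then gives $N^*=O(K\log^7n)$ whp, which proves Theorem 4(b). ∎

## 6 Lower bounds on randomized rounding

The planar instance below is a narrow cylindrical version of the lattice in [5]. Narrowing it raises the ratio from $n^{1/4}$ to $n^{1/3}$. The second instance is the Wright–Fisher genealogy of population genetics.

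**Theorem 5** *There are arbitrarily large planar instances with $n=\Theta(C^{3/2})$, and arbitrarily large general instances with $n=C^2$, with the following properties. The given flow has minimum node congestion, and some confluent flow also has congestion $C$. Yet $N^*\ge n/12$ with probability at least $1/12$.*

**Proof:** Take an even number $L$ of layers, each a copy of $\mathbb Z_m$. The last layer consists of the sinks. In both constructions the transitions between layers are doubly stochastic and include the edges $(i,j)\to(i+1,j)$.

Nodes in layer $i$ have load $i$, so $C=L=n/m$. This is optimal, since $m$ sinks share $n$ units. Routing along the columns attains it confluently.

Two forest paths move independently until they meet. Suppose that any two paths starting in the first $L/2$ layers meet with probability at least $1/3$. Then the tree containing a fixed node of the first layer has expected size at least $n/6$. Since $N^*\le n$, the probability bound follows. It remains to check the supposition.

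*Planar instance.* Let $m\ge3$ and $L=2m^2$. Node $(i,j)$ moves to $(i+1,j)$ or $(i+1,j+1)$, each with probability $1/2$. This graph embeds in a cylinder. The difference between two walks is a lazy simple random walk on $\mathbb Z_m$. From $d$, it reaches 0 in expected time $2d(m-d)\le m^2/2$. So the walks meet within the last $m^2$ steps with probability at least $1/2$.

*General instance.* Let $L=m$, and let each node move to a uniformly random node of the next layer. Two walks meet with probability at least $1-(1-1/m)^{m/2}>1/3$. ∎

**Corollary 5.1** *Let $\mathcal G$ be a minor-closed class of graphs, and put*

$$\alpha=\begin{cases}1&\text{if }\mathcal G\text{ excludes a planar graph},\\ 3/2&\text{if }\mathcal G\text{ contains all planar graphs but not all graphs},\\ 2&\text{if }\mathcal G\text{ contains all graphs}.\end{cases}$$

*For unit-supply instances in $\mathcal G$, we have $N^*=\widetilde O(C^\alpha)$ whp. If the flow being rounded has minimum node congestion, the approximation ratio is $\widetilde O(n^{1-1/\alpha})$ whp. For $\alpha>1$, neither exponent can be lowered. For every instance, $\mathbb EN^*\ge C$.*

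**Proof:** A minor-closed class has bounded treewidth exactly when it excludes a planar graph [12]. So the congestion bounds follow from Theorems 1 and 4.

For an optimal flow, $C$ is a lower bound on the congestion of every confluent flow. The ratio is therefore at most $\min\{\widetilde O(C^\alpha),n\}/C=\widetilde O(n^{1-1/\alpha})$. Theorem 5 gives the matching lower bounds. Finally, the subtree at a node $v$ has expected size $f(v)$. ∎

## 7 Discussion

The exponents in Corollary 5.1 are exact, but we have not determined the logarithmic factors or the best dependence on the genus. The dependence on the excluded minor comes from the structure theorem and is not explicit. It would be interesting to know whether $\widetilde O(h^{1/2}C^{3/2})$ holds without a $K_h$ minor, since this would interpolate between the two nontrivial regimes.

We also do not know whether Theorem 3 itself extends to all minor-free dags. Section 5 avoids this question by using the bound on the loads.

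## A Proof of Lemma 5.2

We use the following fact. *Given any rooted spanning tree of a graph of Euler genus $g$, the graph has a tree decomposition in which each bag is a union of at most $2g+3$ root paths.*

To construct it, triangulate the embedding, and take a spanning tree of the dual that uses only duals of non-tree edges. At most $g$ edges belong to neither tree. The bag of a face consists of the root paths of its three corners and of the ends of these leftover edges. The proof of [7, Theorem 12] verifies that this is a tree decomposition. That proof takes a breadth-first tree, but uses this choice only to count the nodes of a bag in each layer.

Start from the subgraph of $H_0$ induced by its nodes in $U$. In each vortex disc, add the path $z_1\dots z_m$ and a hub adjacent to all the $z_j$. Add a node $r$ adjacent to every hub and to every root outside $W$, using one handle for each such edge. The resulting graph $H'$ has Euler genus $O(a)$.

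Every edge of $F$ has an end outside $W$, so it lies in $H_0$. The edges of $F$, together with those at the hubs and at $r$, form a spanning tree of $H'$. Root it at $r$ and apply the fact above. In each bag, replace every $z_j$ by its set $W_j$, and delete the hubs and $r$.

The new bags cover all nodes and edges of $H[U]$. A vortex node lies in $W_j$ for an interval of indices $j$, and the corresponding nodes $z_j$ form a connected subgraph of $H'$. So the bags containing that node form a subtree, and we have a tree decomposition of $H[U]$.

Each root path of the spanning tree contains at most one node $z_j$. Each vortex node is itself a root path of $F$. Hence every bag is a union of $O(a^2)$ root paths of $F$. ∎
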